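# The Size of Early-Stopped Branch-and-Bound Trees for Learning Gaussian Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much branching is needed to meet the early stopping criteria of mixed-integer programs for learning directed acyclic graphs from Gaussian data. These criteria were designed to preserve statistical accuracy, but the cost of reaching them has not been analyzed. For the formulation of Xu, Taeb, Küçükyavuz and Shojaie, we bound this cost model by model, allowing arbitrary branching rules, arbitrary valid inequalities and an optimal starting solution. On every well-conditioned model whose dual total correlation is proportional to the number of variables $m$, a gap of $o(m)$ requires $e^{\Omega(m)}$ leaves. If the dual total correlation is $o(m)$, such a gap is attained at the root. When all edges are allowed and the sample is large, the smallest certificate has exactly as many members as the distribution has minimal I-MAPs. For branching tree models, the logarithm of its size is governed by the volume growth of the graph. A binary tree requires $m^{\Omega(m)}$ leaves, which exceeds the cost of dynamic programming.

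## 1. Introduction

### 1.1. Background and Related Works

Score-based learning of a Bayesian network seeks the directed acyclic graph that minimizes a penalized negative log-likelihood. The problem is NP-hard in general (Chickering, 1996), and dynamic programming solves it with $2^m\,\mathrm{poly}(m)$ operations on local scores (Silander and Myllymäki, 2006). For continuous data, Manzour et al. (2021) and Küçükyavuz et al. (2023) developed mixed-integer programs as an alternative, and Xu et al. (2024) extended them to unequal noise variances.

An attraction of this approach is that the solver can stop early. With penalty $\lambda^2$ per edge and $s^\star$ true edges, Xu et al. (2024) propose two rules: an optimality gap of order $\lambda^2s^\star$ for estimating the parameters, and a gap below $\lambda^2$ for recovering the Markov equivalence class. In their experiments, good solutions appear quickly while the lower bound rises slowly, and five of twelve benchmark networks reach the time limit. They suggest stronger cutting planes as a direction for future work. We ask *how large a tree must be before it can stop, and which property of the data-generating distribution determines that size.*

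Exponential lower bounds for branch-and-bound are known for specially constructed integer linear programs and some random perturbations of them (Dadush and Tiwari, 2020; Dey and Shah, 2022; Basu et al., 2023; Dey et al., 2023). Xu et al. (2026a) give both small trees and exponential worst cases for quadratic programs with indicators. Such results, like NP-hardness, establish that hard instances exist. They leave open whether data from a given sparse, well-conditioned model are hard, especially when a gap is tolerated.

### 1.2. Our Contributions

We measure cost by the least number of convex relaxations that cover the feasible set and certify a given gap. We obtain three main results.

1. Exponential cost occurs on *every* well-conditioned model with a non-vanishing amount of dependence per variable (Theorem 2). This holds even if the true moral graph is supplied, and no valid inequalities in the variables of the formulation can prevent it.
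2. When all edges are allowed, the cost is characterized by a packing number of the Cholesky factors of the precision matrix (Theorem 4). In large samples it equals the number of minimal I-MAPs (Theorem 5). Under faithfulness, this is the number of vertices of the DAG associahedron of Mohammadi et al. (2018).
3. For tree models in which every internal node branches, we determine the cost of a gap $\varepsilon m$ from the volumes of balls of radius of order $\log(1/\varepsilon)$ (Theorem 6).

Several of our tools are borrowed. Midpoint arguments for counting convex pieces appear in Dey and Shah (2022) and Lubin et al. (2022). Certificates made of tangent half-spaces appear in Baes et al. (2016). Lemma 9 is a standard entropy bound of the type used by Russo and Zou (2016). Theorem 6 uses the decay of sparse inverses (Demko et al., 1984) and walk sums (Malioutov et al., 2006).

### 1.3. Notations and Definitions

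Let $V=\{1,\dots,m\}$. The graph of a matrix $\Gamma$ has an edge $j\to k$ when $j\ne k$ and $\Gamma_{jk}\ne0$. A sink is a node without children; the word *leaf* is reserved for branch-and-bound trees. The moral graph joins nodes that are adjacent or share a child. For an ordering $\pi$ of $V$, $\mathrm{pre}_\pi(k)$ is the set of nodes before $k$. We write $\Gamma_{:k}$ for the $k$th column, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_S^2=\mathrm{tr}(A^{\mathsf T}SA)$.

## 2. Problem setup

### 2.1. Modeling Framework

Let $X=B^{\mathsf T}X+\epsilon$, where the graph $\mathcal G^\star$ of $B$ is acyclic, $B$ has zero diagonal, and the $\epsilon_k\sim\mathcal N(0,\sigma_k^2)$ are independent. The graph has $s^\star$ edges and its moral graph has $s_{\rm mor}$ edges. Let $\Sigma$ be the covariance of $X$, let $\Theta=\Sigma^{-1}$, and write $v(k\mid S)=\mathrm{var}(X_k\mid X_S)$.

Each ordering $\pi$ gives a Cholesky factorization $\Theta=\Gamma(\pi)\Gamma(\pi)^{\mathsf T}$. Here $\Gamma(\pi)_{:k}^{\mathsf T}X$ is the standardized residual from regressing $X_k$ on its predecessors. Thus $\Gamma(\pi)_{kk}=1/\sigma_k(\pi)$, where $\sigma_k(\pi)^2=v\{k\mid\mathrm{pre}_\pi(k)\}$. A topological ordering of $\mathcal G^\star$ gives $\Gamma^\star=(I-B)\,\mathrm{diag}(1/\sigma_k)$.

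The graphs of these factors are the *minimal I-MAPs* of the distribution (Raskutti and Uhler, 2018), and each graph determines its factor. We denote their number by $\nu$.

Given $n$ independent observations with second-moment matrix $\hat\Sigma$, put
$$\ell_n(\Gamma)=-2\sum_k\log\Gamma_{kk}+\|\Gamma\|_{\hat\Sigma}^2,$$
and define $\ell$ in the same way with $\Sigma$. For acyclic $\Gamma$ the first term is $-\log\det(\Gamma\Gamma^{\mathsf T})$. Hence $\ell(\Gamma)\ge\ell^\star:=m+\log\det\Sigma$, with equality at every $\Gamma(\pi)$.

### 2.2. The Mixed-Integer Program

Let $E_{\rm super}$ be a symmetric set of allowed edges with maximum degree $d$, called the superstructure. Off-diagonal variables outside it are zero. Choose any $\delta\in\mathbb R_+^m$ such that $Q=\hat\Sigma-\mathrm{diag}(\delta)\succeq0$. Both choices may depend on the data. In the variables $z=(\Gamma,g,\psi,s,T)$, the program of Xu et al. (2024) is
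$$
\begin{aligned}
\min\quad& f(z)=\sum_kT_k+\|\Gamma\|_Q^2+\sum_{j,k}\delta_js_{jk}+\lambda^2\sum_{j\ne k}g_{jk}\\
\text{s.t.}\quad&|\Gamma_{jk}|\le Mg_{jk},\quad \Gamma_{jk}^2\le s_{jk}g_{jk},\quad 0\le s_{jk}\le M^2g_{jk},\\
&1-m+mg_{jk}\le\psi_k-\psi_j,\quad g_{jk}\in\{0,1\}\qquad((j,k)\in E_{\rm super}),\\
&\Gamma_{kk}>0,\quad\Gamma_{kk}^2\le s_{kk}\le M^2,\quad T_k\ge-2\log\Gamma_{kk},\quad1\le\psi_k\le m\qquad(k\in V).
\end{aligned}\tag{1}
$$
The $T_k$ are the variables of their outer approximation, and $\delta=0$ gives their big-$M$ formulation. Let $\mathcal F$ be the feasible set and $\hat f$ the optimal value.

Call $\Gamma$ *admissible* if its graph is acyclic and lies in $E_{\rm super}$, its diagonal is positive, and its entries are at most $M$ in magnitude. Its score $F(\Gamma)$ is $\ell_n(\Gamma)$ plus $\lambda^2$ times its number of edges. Every feasible $z$ has admissible $\Gamma$ and satisfies $f(z)\ge F(\Gamma)$.

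Conversely, each admissible $\Gamma$ has a feasible lift $z(\Gamma)$ with $f\{z(\Gamma)\}=F(\Gamma)$. In this lift, $g$ indicates the edges, $\psi$ lists positions in a topological ordering, $s_{jk}=\Gamma_{jk}^2$ and $T_k=-2\log\Gamma_{kk}$.

## 3. Certificates for the optimality gap

### 3.1. Convex Certificates

A *certificate for gap* $\tau\ge0$ is a collection of convex sets that cover $\mathcal F$ and on each of which $f\ge\hat f-\tau$. Let $N(\tau)$ be the least size of a certificate.

When branch-and-cut stops with gap at most $\tau$, the relaxations at its leaves form a certificate. The tree therefore has at least $N(\tau)$ leaves. This remains true with any starting solution, any disjunctions on integer or continuous variables, and any valid cuts, even the full convex hull at every node. The definition does not cover methods that delete feasible points using optimality conditions, or that reformulate the quadratic term $\|\Gamma\|_Q^2$.

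### 3.2. An Equivalent Covering Problem

**Proposition 1.** *$N(\tau)$ is the least number of matrices $A_1,\dots,A_N$ such that every admissible $\Gamma$ satisfies*
$$\min_t\|\Gamma-A_t\|_Q^2\le F(\Gamma)-\hat f+\tau .$$

The proof is in Appendix A.1. A certificate must thus approximate every candidate model, with greater accuracy for models that score well. Gaussian data admit many models that score well and have very different parameters, and this is the source of our lower bounds.

## 4. Theoretical results for early stopping

We make the following assumptions throughout.

**Assumption 1** (bounded eigenvalues). The eigenvalues of $\Sigma$ lie in $[\underline\kappa,\bar\kappa]$, where $\underline\kappa>0$. We write $\kappa=\bar\kappa/\underline\kappa$.

**Assumption 2** (valid superstructure). $E_{\rm super}$ contains the moral graph of $\mathcal G^\star$.

**Assumption 3** (valid bound). $M^2>\max_j\Theta_{jj}$.

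The first two are also made by Xu et al. (2024). Entries in row $j$ of any $\Gamma(\pi)$ are at most $\Theta_{jj}^{1/2}$ in magnitude, and this value is attained when $j$ is last. Assumption 3 therefore says that all population factors lie strictly inside the box.

Sampling error enters through the least $\eta\ge0$ such that
$$e^{-\eta}\Sigma_{SS}\preceq\hat\Sigma_{SS}\preceq e^{\eta}\Sigma_{SS}\qquad(|S|\le d+1).\tag{2}$$
Let $L=(d+1)\log\{em/(d+1)\}$, which is at most $m$. If $n\ge36L$, then $\eta\le9(L/n)^{1/2}$ with probability at least $1-1/m$; see Appendix A.2.

### 4.1. A Lower Bound for Every Model

Define
$$\mathcal I=\log\det\Sigma+\sum_j\log\Theta_{jj}=\sum_j\log\Big(1+\sigma_j^2\sum_kB_{jk}^2/\sigma_k^2\Big).$$
This is twice the dual total correlation of $X$ (Han, 1978).

**Theorem 2.** *Let $a=\mathcal I/m-1+\exp(-\mathcal I/m)$, which is positive when $\mathcal I>0$.*

*(a) For every $\tau\ge0$,*
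$$6\kappa^2\log N(\tau)\ \ge\ \frac{a^2m}{8\kappa}-\tau-\lambda^2s_{\rm mor}-2\eta m .$$

*(b) The continuous relaxation of (1) is by itself a certificate for gap $\mathcal I+\lambda^2s^\star+2\eta m$.*

The proof is in Appendix A.3. To interpret the result, suppose that $\kappa$ is bounded and $\lambda^2s_{\rm mor}=o(m)$. If $\mathcal I=o(m)$ and $\eta\to0$, the root already has gap $o(m)$.

If instead $\mathcal I\ge\alpha m$, there are $c,C>0$ depending only on $\kappa$ and $\alpha$ such that, for large $m$ and $n\ge CL$,
$$N(cm)\ge e^{cm}$$
with probability at least $1-1/m$. This case occurs whenever a constant fraction of the nodes have a child whose coefficient is bounded away from zero. Both stopping rules then ask for a gap of $o(m)$, so both require exponentially many leaves. No faithfulness condition is needed, and the Markov equivalence class may consist of a single graph.

For bounded $d$ the exponent has the right order, since enumerating all graphs gives $N(0)\le3^{dm/2}$. Thus $\log N(\tau)\asymp m$ throughout $0\le\tau\le cm$.

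There is a simple remedy outside our definition of a certificate. Let $f_0=f-\lambda^2\sum g_{jk}$, and replace the objective by
$$f^+=\max(f_0,\ell_0)+\lambda^2\sum g_{jk},$$
where $\ell_0$ is a lower bound for $f_0$ on $\mathcal F$. For fixed $m$, the choice $\ell_0=m+\log\det\hat\Sigma$ reduces the root gap to $\lambda^2s^\star+O_P(1/n)$, by equation (11) below. However, it does not rescue the rule for recovering the equivalence class.

**Proposition 3.** *Suppose at least $\alpha m$ nodes have a child and all nonzero entries of $B$ have magnitude at least $\beta$. There is $c>0$, depending only on $\kappa,\alpha,\beta$, with the following property. If $\eta\le c$, $\tau<\lambda^2$, and an optimal solution has at least $s^\star$ edges, then every certificate for $f^+$ with gap $\tau$ has at least $e^{cm-1}$ members, for any valid $\ell_0$.*

The proof is in Appendix A.4. The condition on the optimal solution holds whenever it recovers the true equivalence class.

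### 4.2. The Size of the Smallest Certificate

Let $\hat\Gamma(\pi)$ denote the Cholesky factors of $\hat\Sigma^{-1}$. Let $P(t)$ be the largest size of a set of orderings such that $\|\hat\Gamma(\pi)-\hat\Gamma(\pi')\|_Q^2>t$ for all distinct members $\pi,\pi'$.

**Theorem 4.** *Suppose $E_{\rm super}$ is complete, $\hat\Sigma\succ0$ and $M^2\ge\max_j(\hat\Sigma^{-1})_{jj}$. Put $\vartheta=\lambda^2m^2/2$. Then*
$$N(\tau)\ge P\{4(\tau+\vartheta)\}.$$
*If also $\mathrm{diag}(\delta)\succeq\zeta\hat\Sigma$ for some $\zeta\in(0,1)$, and $\tau\ge\vartheta$, then*
$$N(\tau)\le P\{\zeta(\tau-\vartheta)\}.$$

The proof is in Appendix A.1. For $\tau\ge2\vartheta$ and fixed $\zeta$, the two bounds differ only by a constant factor in the gap. In large samples we obtain an exact value, with no condition on $\delta$.

**Theorem 5.** *Suppose $E_{\rm super}$ is complete.*

*(a) If $\tau\ge\lambda^2s^\star+2\eta m$, then $N(\tau)\le\nu$.*

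*(b) Fix the model and $M$, and let $n\to\infty$, $\lambda\to0$ and $\tau\to0$. Then $N(\tau)\ge\nu$ with probability tending to one. If also $n(\tau-\lambda^2s^\star)\to\infty$, then*
$$\mathrm{pr}\{N(\tau)=\nu\}\to1 .$$

The proof is in Appendix A.5. The conditions hold, for example, when $s^\star\ge1$, $\lambda^2=\log n/n$ and $\tau=2\lambda^2s^\star$. The certificate must therefore account for every minimal I-MAP, including the dense ones that the penalty rejects.

### 4.3. The Effect of Increasing the Gap

Let $w_k(r)$ be the number of nodes within distance $r$ of $k$ in the moral graph, including $k$. Put
$$W(r)=\sum_k\log w_k(r).$$

**Theorem 6.** *(a) For every integer $r\ge1$, there is a binary branch-and-cut tree with at most $e^{W(r)}$ leaves that certifies the gap $\kappa me^{-2r/\kappa}+\lambda^2s^\star+2\eta m$.*

*(b) Suppose $E_{\rm super}$ is complete and $\mathcal G^\star$ is a tree directed away from its root. Suppose its maximum degree is at most $d_0$, every non-sink has at least two children, and all edge coefficients have magnitude at least $\beta$. There are $c,C,\varepsilon_0>0$, depending only on $\kappa,\beta,d_0$, such that*
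$$c\,W\{c\log(1/\varepsilon)\}\ \le\ \log N(\varepsilon m)\ \le\ W\{C\log(1/\varepsilon)\}$$
*whenever $\varepsilon>0$ and $\lambda^2m+4\eta\le\varepsilon\le\varepsilon_0$.*

The proof is in Appendix A.6. The tree in (a) branches on comparisons between the layer values $\psi_j$ of nearby nodes.

## 5. Examples

### 5.1. Exact Counts

Consider a chain with nonzero coefficients. The first node of an ordering is the only parentless node of its minimal I-MAP. Conditioning on it leaves two independent chains, so $\nu_m=\sum_{i=1}^m\nu_{i-1}\nu_{m-i}$ with $\nu_0=1$. These are the Catalan numbers.

Next consider $m-1$ independent parents of a single child. Parents placed before the child remain mutually non-adjacent. Each parent placed after the child receives an edge from every earlier node. Hence $\nu=\sum_{i=0}^{m-1}(m-1)!/i!$. This graph has $m-1$ edges and, for $m\ge3$, is alone in its equivalence class. Its moral graph is complete, so Theorem 5 applies with the true moral graph as the superstructure.

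| Model | $\nu$ | $m=10$ | $m=20$ |
|---|---|---|---|
| Chain | $\binom{2m}{m}/(m+1)$ | $16{,}796$ | $6.6\times10^{9}$ |
| One common child | $\lfloor e\,(m-1)!\rfloor$ | $986{,}410$ | $3.3\times10^{17}$ |

### 5.2. Three Rates of Growth

Take unit noise variances, all edge coefficients equal to $1/2$, and the complete superstructure. In a directed tree with at most two children per node, $\|B\|_2\le2^{-1/2}$, so we may take $\kappa\le34$. For $\max(1/m,\lambda^2m+4\eta)\le\varepsilon\le\varepsilon_0$, Theorems 2, 5(a) and 6 give the following orders.

| Model | $\log N(\varepsilon m)$ |
|---|---|
| Chain | $m$ |
| Comb (two children per non-sink, at least one a sink) | $m\log\log(1/\varepsilon)$ |
| Complete binary tree | $m\log(1/\varepsilon)$ |

For the binary tree, let $n\ge m^{1+b}$ with fixed $b\in(0,1]$, and let $\lambda^2\asymp\log m/n$. Taking $\varepsilon=m^{-b/3}$ shows that, with probability at least $1-1/m$ for large $m$, the gap $O(\lambda^2s^\star)$ requires $m^{\Omega(m)}$ leaves. On this model, early-stopped branch-and-cut is asymptotically slower than exact dynamic programming.

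## 6. Discussion

Our results show that valid inequalities for (1) cannot remove the exponential cost of early stopping. A successful strengthening must change the treatment of the quadratic term or discard feasible points. Optimality-based reformulations (Xu et al., 2026a) and parent-set formulations (Xu et al., 2026b) take these routes, and our bounds do not apply to them.

The constants in Theorem 2 are conservative and do not predict running times for small networks. The upper bounds in Theorems 4 and 5 concern certificates, which a solver need not find. It remains open whether the lower bound in Theorem 6 extends to graphs with v-structures, where contributions of different paths can cancel.

## References

Baes, M., Oertel, T. and Weismantel, R. (2016). Duality for mixed-integer convex minimization. *Math. Program.* 158.

Basu, A., Conforti, M., Di Summa, M. and Jiang, H. (2023). Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Math. Program.* 198.

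Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

Dadush, D. and Tiwari, S. (2020). On the complexity of branching proofs. *Computational Complexity Conference*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

Dey, S. S., Dubey, Y. and Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Math. Program.* 198.

Dey, S. S. and Shah, P. (2022). Lower bound on size of branch-and-bound trees for solving lot-sizing problem. *Oper. Res. Lett.* 50.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36.

Küçükyavuz, S., Shojaie, A., Manzour, H., Wei, L. and Wu, H.-H. (2023). Consistent second-order conic integer programming for learning Bayesian networks. *J. Mach. Learn. Res.* 24.

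Lubin, M., Vielma, J. P. and Zadik, I. (2022). Mixed-integer convex representability. *Math. Oper. Res.* 47.

Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7.

Manzour, H., Küçükyavuz, S., Wu, H.-H. and Shojaie, A. (2021). Integer programming for learning directed acyclic graphs from continuous data. *INFORMS J. Optim.* 3.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

Mohammadi, F., Uhler, C., Wang, C. and Yu, J. (2018). Generalized permutohedra from probabilistic graphical models. *SIAM J. Discrete Math.* 32.

Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Silander, T. and Myllymäki, P. (2006). A simple approach for finding the globally optimal Bayesian network structure. *UAI*.

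Xu, T., Taeb, A., Küçükyavuz, S. and Shojaie, A. (2024). Integer programming for learning directed acyclic graphs from non-identifiable Gaussian models. arXiv:2404.12592.

Xu, T., Fattahi, S., Gómez, A. and Küçükyavuz, S. (2026a). Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385.

Xu, T., Taeb, A., Küçükyavuz, S. and Shojaie, A. (2026b). Mixed-integer programming for causal discovery with unknown hard-intervention targets. arXiv:2611.01267.

## Appendix

### A.1. Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* Given matrices $A_t$ as in the statement, let
$$C_t=\{z:f(z)-\|\Gamma-A_t\|_Q^2\ge\hat f-\tau\}.$$
The quadratic terms cancel, so $C_t$ is convex. Clearly $f\ge\hat f-\tau$ on $C_t$. These sets cover $\mathcal F$ because $f(z)\ge F(\Gamma)$ there.

Conversely, take a certificate and replace each member by the closed convex hull of its feasible points, discarding empty sets. The result is still a certificate. On each member, $T_k\ge-2\log M$ and all other coordinates are bounded, so $f$ attains its minimum at some $z_t$. Let $A_t$ be the matrix part of $z_t$. For $z$ in that member, first-order optimality gives
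$$f(z)=f(z_t)+\nabla f(z_t)^{\mathsf T}(z-z_t)+\|\Gamma-A_t\|_Q^2\ge\hat f-\tau+\|\Gamma-A_t\|_Q^2 .$$
Apply this to $z=z(\Gamma)$. ∎

*Proof of Theorem 4.* Let $\hat\ell=m+\log\det\hat\Sigma$. Every $\hat\Gamma(\pi)$ is admissible, and
$$\hat\ell\le\hat f\le F\{\hat\Gamma(\pi)\}\le\hat\ell+\vartheta.$$
By Proposition 1, each factor is within squared distance $\tau+\vartheta$ of one of $N(\tau)$ matrices. The triangle inequality gives the lower bound.

For the upper bound, let the $A_t$ be the factors in a largest packing at level $\zeta(\tau-\vartheta)$. Take an admissible $\Gamma$ with topological ordering $\pi$. Among matrices that are triangular for $\pi$ and have positive diagonal, $\hat\Gamma(\pi)$ minimizes $\ell_n$. Since $\ell_n-\|\cdot\|_{\hat\Sigma}^2$ is convex,
$$\ell_n(\Gamma)\ge\hat\ell+\|\Gamma-\hat\Gamma(\pi)\|_{\hat\Sigma}^2.$$
By maximality, some $A_t$ is within squared distance $\zeta(\tau-\vartheta)$ of $\hat\Gamma(\pi)$. Using $Q\preceq(1-\zeta)\hat\Sigma$, we obtain
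$$\|\Gamma-A_t\|_Q^2\le\frac{\|\Gamma-\hat\Gamma(\pi)\|_Q^2}{1-\zeta}+\frac{\|\hat\Gamma(\pi)-A_t\|_Q^2}{\zeta}\le\ell_n(\Gamma)-\hat\ell+\tau-\vartheta\le F(\Gamma)-\hat f+\tau .$$
Proposition 1 completes the proof. ∎

### A.2. Preliminary results

The singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this with $q=d+1$ and $t=2\sqrt L$ to the whitened data on each of the at most $e^L$ subsets of size $q$. The total failure probability is at most $2e^{-L}\le1/m$. With $u=3(L/n)^{1/2}\le1/2$, the whitened sample covariances have eigenvalues in $[(1-u)^2,(1+u)^2]\subseteq[e^{-3u},e^{3u}]$. This gives the stated bound on $\eta$.

Put $\tilde\delta=e^{-\eta}\delta$ and $\tilde Q=\Sigma-\mathrm{diag}(\tilde\delta)$. By (2), the quadratic form of $\tilde Q$ is nonnegative on vectors with at most $d+1$ nonzero entries. All columns used below have this property.

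Define $\Gamma^\circ$ by $\Gamma^\circ_{:k}=\Theta_{:k}/\Theta_{kk}^{1/2}$. Its columns are the standardized regressions of each variable on all the others, and its graph lies in the moral graph. Since $\|\Gamma^\circ_{:j}\|_\Sigma^2=1$ and $\|\Gamma^\circ_{:j}\|_{\tilde Q}^2\ge0$,
$$\tilde\delta_j\le1/\Theta_{jj}\le\sigma_j^2 .\tag{3}$$

For admissible $\Gamma$, (2) gives $\ell_n(\Gamma)\ge\ell(e^{-\eta/2}\Gamma)-\eta m\ge\ell^\star-\eta m$. Evaluating $F$ at $e^{-\eta/2}\Gamma^\star$ gives an upper bound on $\hat f$. Together these yield
$$\ell^\star-\eta m\le\min_{\mathcal F}f_0\le\hat f\le\ell^\star+\eta m+\lambda^2s^\star .\tag{4}$$

**Lemma 7.** *For sets $U_k\subseteq V\setminus\{k\}$, let $C(U)$ be the continuous relaxation of (1) with $\Gamma_{jk}=0$ for $j\notin U_k\cup\{k\}$. On $C(U)$,*
$$f\ge\sum_k\{1+\log v(k\mid U_k)\}-\eta m .$$

*Proof.* The relaxation implies $s_{jk}\ge\Gamma_{jk}^2$. Hence
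$$f\ge\ell_n(\Gamma)\ge\sum_k\{-2\log\Gamma_{kk}+e^{-\eta}\Gamma_{kk}^2v(k\mid U_k)\}.$$
Minimize over each $\Gamma_{kk}>0$. ∎

Given a certificate $C_1,\dots,C_N$ for gap $\tau$, define the *label* of an admissible $\Gamma$ to be the least $t$ such that $z(e^{-\eta/2}\Gamma)\in C_t$. In the next two lemmas, the data are fixed and expectations refer to auxiliary randomness.

**Lemma 8.** *Let $\Gamma$ be a random admissible matrix with finitely many values, each having at most $q$ edges. Let $Y$ be its label. Then*
$$\mathbb E\|\Gamma-\mathbb E(\Gamma\mid Y)\|_{\tilde Q}^2\le\mathbb E\,\ell(\Gamma)-\ell^\star+\tau+\lambda^2q+2\eta m .$$

*Proof.* Let $\bar z=\mathbb E\{z(e^{-\eta/2}\Gamma)\mid Y\}$ and $\bar\Gamma=\mathbb E(\Gamma\mid Y)$. By convexity, $\bar z\in C_Y$. Hence (4) gives
$$f_0(\bar z)\ge\ell^\star-\eta m-\tau-\lambda^2q.\tag{5}$$
On the other hand, direct calculation and (2) give
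$$
\begin{aligned}
f_0(\bar z)&=-2\sum_k\mathbb E(\log\Gamma_{kk}\mid Y)+\eta m+e^{-\eta}\|\bar\Gamma\|_{\hat\Sigma}^2+\sum_{j,k}\tilde\delta_j\,\mathrm{var}(\Gamma_{jk}\mid Y)\\
&\le\mathbb E\{\ell(\Gamma)-\|\Gamma-\bar\Gamma\|_{\tilde Q}^2\mid Y\}+\eta m .
\end{aligned}
$$
Combine the two bounds and average over $Y$. ∎

**Lemma 9.** *Let $\Gamma$ be a function of independent binary variables $\xi_1,\dots,\xi_m$. Suppose that changing $\xi_i$ affects only row $i$ and column $i$, and changes $\Gamma$ by at most $\rho$ in Frobenius norm. If $Y$ takes at most $N$ values, then*
$$\mathbb E\|\mathbb E(\Gamma\mid Y)-\mathbb E\Gamma\|_F^2\le\rho^2\log N .$$

*Proof.* Fix a matrix $A$. Changing $\xi_i$ changes $\langle A,\Gamma\rangle$ by at most $c_i$, where $c_i$ is $\rho$ times the norm of the entries of $A$ in row or column $i$. Thus $\sum c_i^2\le2\rho^2\|A\|_F^2$. The bounded differences inequality (McDiarmid, 1989) gives
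$$\mathbb E\exp\langle A,\Gamma-\mathbb E\Gamma\rangle\le\exp\Big(\sum_ic_i^2/8\Big)\le\exp(\rho^2\|A\|_F^2/4).$$
Let $p_t=\mathrm{pr}(Y=t)>0$ and $\mu_t=\mathbb E(\Gamma\mid Y=t)-\mathbb E\Gamma$. By Jensen's inequality, the left side is at least $p_t\exp\langle A,\mu_t\rangle$. Taking $A=2\mu_t/\rho^2$ gives $\|\mu_t\|_F^2\le\rho^2\log(1/p_t)$. Finally, $\sum p_t\log(1/p_t)\le\log N$. ∎

To combine the lemmas, define
$$R=\mathbb E\,\ell(\Gamma)-\mathbb E\|\Gamma-\mathbb E\Gamma\|_{\tilde Q}^2=-2\sum_k\mathbb E\log\Gamma_{kk}+\|\mathbb E\Gamma\|_\Sigma^2+\sum_{j,k}\tilde\delta_j\,\mathrm{var}(\Gamma_{jk}).\tag{6}$$
When both lemmas apply, the law of total variance and $\tilde Q\preceq\bar\kappa I$ give
$$\bar\kappa\rho^2\log N\ge\ell^\star-R-\tau-\lambda^2q-2\eta m .\tag{7}$$

### A.3. Proof of Theorem 2

Part (b) follows from (4) and Lemma 7 with $U_k=V\setminus\{k\}$, since then $v(k\mid U_k)=1/\Theta_{kk}$.

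For (a), we turn a random set of nodes into sinks. Let the $\xi_k$ be independent Bernoulli variables with mean $p$. Set
$$\Gamma_{jk}=(1-\xi_j)\{(1-\xi_k)\Gamma^\star_{jk}+\xi_k\Gamma^\circ_{jk}\}\quad(j\ne k),\qquad\Gamma_{kk}=(1-\xi_k)\Gamma^\star_{kk}+\xi_k\Gamma^\circ_{kk}.$$
Nodes with $\xi_k=1$ have no children, and all edges into other nodes belong to $\mathcal G^\star$. The graph is therefore acyclic and lies in the moral graph, so it has at most $s_{\rm mor}$ edges. Entries in row $j$ are at most $\Theta_{jj}^{1/2}$ in magnitude, so $\Gamma$ is admissible.

Columns of $\Gamma^\star$ and $\Gamma^\circ$, and rows of $\Gamma^\star$, have squared norm at most $1/\underline\kappa$. Row $j$ of $\Gamma^\circ$ has squared norm $\sum_k\Theta_{jk}^2/\Theta_{kk}\le\kappa/\underline\kappa$. Changing $\xi_i$ thus changes column $i$ by at most $4/\underline\kappa$ in squared norm, and the rest of row $i$ by at most $(1+\kappa)/\underline\kappa$. Lemma 9 applies with $\bar\kappa\rho^2=6\kappa^2$.

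It remains to bound $R$. The contribution of column $k$ to (6) can be written as
$$-2\,\mathbb E\log\Gamma_{kk}+\|\mathbb E\Gamma_{:k}\|_{\tilde Q}^2+\sum_j\tilde\delta_j\,\mathbb E\Gamma_{jk}^2 .$$
By convexity, this is at most the average of the same expression conditional on $\xi_k$.

Given $\xi_k$, the column is obtained from $\gamma=\Gamma^\star_{:k}$ or $\gamma=\Gamma^\circ_{:k}$ by deleting each off-diagonal entry with probability $p$. Let $u$ be $\gamma$ with its $k$th entry set to zero. The normal equations give $u^{\mathsf T}\Sigma\gamma=0$, and $\|\gamma\|_\Sigma^2=1$. The conditional mean is $\gamma-pu$, so the conditional contribution is
$$-2\log\gamma_k+1+p^2\|u\|_\Sigma^2+p(1-p)\sum_j\tilde\delta_ju_j^2 .$$
Moreover,
$$\sum_j\tilde\delta_ju_j^2\le\|u\|_\Sigma^2=\gamma_k^2\Sigma_{kk}-1\le\kappa.$$

Put $x_k=\log(\sigma_k^2\Theta_{kk})$, so that $0\le x_k\le\log\kappa$ and $\sum x_k=\mathcal I$. The term $-2\log\gamma_k$ equals $\log\sigma_k^2-\xi_kx_k$. Averaging over $\xi_k$ and summing over $k$ gives
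$$R\le\ell^\star-p\sum_kx_k+p\sum_j\tilde\delta_j\sum_{k\ne j}(\Gamma^\star_{jk})^2+2\kappa p^2m .$$
By (3),
$$\tilde\delta_j\sum_{k\ne j}(\Gamma^\star_{jk})^2=\tilde\delta_j(\Theta_{jj}-\sigma_j^{-2})\le1-e^{-x_j}.$$
Since $x-1+e^{-x}$ is convex, Jensen's inequality yields
$$\ell^\star-R\ge p\sum_j(x_j-1+e^{-x_j})-2\kappa p^2m\ge pam-2\kappa p^2m .$$
Take $p=a/(4\kappa)\le1$ and apply (7). ∎

### A.4. Proof of Proposition 3

We now use random edge reversals, which preserve the number of edges. Number the nodes topologically, and let $k(j)$ be the first child of each non-sink $j$. The edges $j\to k(j)$ form a forest. Two-colouring it gives a set $J$ of at least $\alpha m/2$ non-sinks with $k(j)\notin J$ for all $j\in J$.

Reversing any subset of the edges $j\to k(j)$, $j\in J$, preserves acyclicity. Indeed, moving each affected $j$ to position $k(j)+1/2$ makes every edge point forward.

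For $j\in J$ and $k=k(j)$, set
$$y_j=B_{jk}^2\sigma_j^2/\sigma_k^2,\qquad\theta_j=(1+y_j)^{-1/2},\qquad h_j=-\theta_jB_{jk}\sigma_j/\sigma_k^2 .$$
Then $h_j^2=\theta_j^2y_j/\sigma_k^2\le\Theta_{kk}$ and $\beta^2/\kappa\le y_j\le\kappa$.

Fix $j_0\in J$, and delete the entry $(j_0,k(j_0))$ of $\Gamma^\star$. For every other $j\in J$, independently with probability $p$, set entry $(j,k(j))$ to zero and entry $(k(j),j)$ to $h_j$. The resulting $\Gamma$ is admissible and has $s^\star-1$ edges. Lemma 9 applies with $\bar\kappa\rho^2=2\kappa$.

Let $\hat z$ be an optimal solution with at least $s^\star$ edges. Define labels from a certificate for $f^+$, and define $\bar z$ as in Lemma 8. Since $\tau<\lambda^2$,
$$\max\{f_0(\bar z),\ell_0\}\ge\hat f-\tau-\lambda^2(s^\star-1)>f_0(\hat z)\ge\ell_0 .$$
Hence $f_0(\bar z)>f_0(\hat z)\ge\ell^\star-\eta m$. Thus (5), and consequently (7), hold with $\tau+\lambda^2q$ replaced by zero.

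For $k=k(j)$, the normal equations give $(\Sigma\Gamma^\star)_{jk}=0$. Also $(\Sigma\Gamma^\star)_{kj}=B_{jk}\sigma_j$, because $j\to k$ is the only directed path from $j$ to $k$. Let $m'=|J|-1$. Expanding (6) around $\Gamma^\star$ gives
$$R\le\ell^\star+p\sum_{j\in J\setminus\{j_0\}}\{2h_jB_{jk}\sigma_j+\tilde\delta_kh_j^2+\tilde\delta_j(\Gamma^\star_{jk})^2\}+2\kappa p^2m'+\kappa .$$

The first term in braces equals $-2\theta_jy_j$. By (3) and $\sigma_j^2\Theta_{jj}\ge1+y_j$, each of the other two is at most $\theta_j^2y_j$. The function $2y\theta(1-\theta)$, with $\theta=(1+y)^{-1/2}$, increases in $y$. Let $a_0>0$ be its value at $y=\beta^2/\kappa$, so that $a_0\le2\sqrt\kappa$. Each expression in braces is then at most $-a_0$. Taking $p=a_0/(4\kappa)$ gives
$$2\kappa\log N\ge\frac{a_0^2(\alpha m/2-1)}{8\kappa}-\kappa-2\eta m ,$$
which proves the claim for sufficiently small $c$. ∎

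### A.5. Proof of Theorem 5

The matrix $\tilde Q$ can be singular. The next lemma shows that it nevertheless separates distinct Cholesky factors, uniformly in $\delta$.

**Lemma 10.** *Suppose $E_{\rm super}$ is complete. For orderings $\pi,\pi'$,*
$$\|\Gamma(\pi)-\Gamma(\pi')\|_{\tilde Q}^2\ge\omega(\pi,\pi'):=\sum_k\frac{\{\sigma_k(\pi)-\sigma_k(\pi')\}^2}{\Sigma_{kk}} .\tag{8}$$
*Moreover, $\omega(\pi,\pi')>0$ whenever $\Gamma(\pi)\ne\Gamma(\pi')$.*

*Proof.* Let $\Delta=\Gamma(\pi)-\Gamma(\pi')$. The matrix $\Sigma\Gamma(\pi)=\Gamma(\pi)^{-\mathsf T}$ has diagonal entries $\sigma_k(\pi)$. Hence
$$(\tilde Q\Delta)_{kk}=\{\sigma_k(\pi)-\sigma_k(\pi')\}\Big\{1+\frac{\tilde\delta_k}{\sigma_k(\pi)\sigma_k(\pi')}\Big\}.$$
Since $\tilde Q\succeq0$ and $\tilde Q_{kk}\le\Sigma_{kk}$, the Cauchy–Schwarz inequality gives $(\tilde Q\Delta)_{kk}^2\le\Sigma_{kk}\|\Delta_{:k}\|_{\tilde Q}^2$. Summing proves (8).

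Suppose $\omega(\pi,\pi')=0$ and $\pi\ne\pi'$. Let $S$ be their longest common initial segment, and let $k$ be the next node in $\pi$. Put $Z=\mathrm{pre}_{\pi'}(k)\setminus S$. Then $v(k\mid S)=v(k\mid S\cup Z)$, so $X_k$ is independent of $X_Z$ given $X_S$. Moving $k$ in $\pi'$ to the position just after $S$ therefore changes no regression. Repeating this step turns $\pi'$ into $\pi$ without changing its factor. ∎

Apply Lemma 8 to the uniform distribution on two factors with the same label. Together with (8), it shows that
$$\omega(\pi,\pi')\le4(\tau+\lambda^2m^2/2+2\eta m)\quad\text{if }\Gamma(\pi)\text{ and }\Gamma(\pi')\text{ share a label}.\tag{9}$$

*Proof of Theorem 5.* In (b), the right side of (9) tends to zero in probability. There are finitely many positive values of $\omega$, and they do not depend on $n$ or $\delta$. With probability tending to one, the $\nu$ distinct factors therefore have distinct labels, and $N(\tau)\ge\nu$.

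For the upper bounds, associate with each distinct factor $\Gamma$ the sets
$$U_k=\{j\ne k:(\Sigma\Gamma)_{jk}=0\}.$$
If $\Gamma(\pi)=\Gamma$, then $\mathrm{pre}_\pi(k)\subseteq U_k$. Every feasible point has a topological ordering, so the $\nu$ sets $C(U)$ cover $\mathcal F$. The $k$th residual is uncorrelated with $X_{U_k}$, and hence
$$v(k\mid U_k)=v\{k\mid\mathrm{pre}_\pi(k)\}.\tag{10}$$
The logarithms of these variances sum to $\log\det\Sigma$. Lemma 7 and (4) now prove (a).

To finish (b), let $\hat v$ denote sample residual variances. If $S\subseteq S'$ and $v(k\mid S)=v(k\mid S')$, then $n\log\{\hat v(k\mid S)/\hat v(k\mid S')\}$ is the likelihood ratio statistic for a true hypothesis in a Gaussian regression. It is therefore $O_P(1)$. Also,
$$\sum_k\log\hat v\{k\mid\mathrm{pre}_\pi(k)\}=\log\det\hat\Sigma$$
for every $\pi$.

The maximum likelihood fit of $\mathcal G^\star$ is admissible with probability tending to one. Comparing its parent sets with the predecessor sets of a topological ordering gives
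$$\hat f\le m+\log\det\hat\Sigma+\lambda^2s^\star+O_P(1/n).\tag{11}$$
On each $C(U)$, the argument of Lemma 7 and equation (10) give
$$f\ge\sum_k\{1+\log\hat v(k\mid U_k)\}=m+\log\det\hat\Sigma-O_P(1/n).$$
These $\nu$ sets thus certify the gap $\lambda^2s^\star+O_P(1/n)$, which is at most $\tau$ with probability tending to one. ∎

### A.6. Proof of Theorem 6

For $\Lambda\subseteq V$, let $K_\Lambda=I-\underline\kappa\,\Theta_{\Lambda\Lambda}$. Its eigenvalues lie in $[0,1-1/\kappa]$, so
$$\mathrm{cov}(X_\Lambda\mid X_{V\setminus\Lambda})=\underline\kappa\sum_{t\ge0}K_\Lambda^t .\tag{12}$$

*Proof of (a).* Consider in turn the pairs at distance at most $r$ in the moral graph. Branch on $\psi_j\le\psi_k$ or $\psi_k\le\psi_j$, unless one of these already follows from earlier branchings. Whenever $\psi_j\le\psi_k$ is known, add the valid cut $g_{kj}=0$.

The leaves correspond to acyclic orientations of the graph formed by these pairs. An acyclic orientation is determined by its in-degrees, as is seen by repeatedly removing a node of in-degree zero. There are therefore at most $\prod_kw_k(r)=e^{W(r)}$ leaves.

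Fix a leaf and an ordering $\pi$ consistent with it. The leaf lies in $C(U)$, where $U_k$ consists of $\mathrm{pre}_\pi(k)$ and all nodes farther than $r$ from $k$. Apply (12) to $\Lambda=V\setminus\mathrm{pre}_\pi(k)$ and to $\Lambda'=V\setminus U_k$.

A closed walk from $k$ of length at most $2r$ stays within distance $r$ of $k$. The $(k,k)$ entries of $K_\Lambda^t$ and $K_{\Lambda'}^t$ thus agree for $t\le2r$. For larger $t$, both lie in $[0,(1-1/\kappa)^t]$. Hence
$$v\{k\mid\mathrm{pre}_\pi(k)\}-v(k\mid U_k)\le\underline\kappa\,\kappa\,e^{-2r/\kappa}.$$
Since $v(k\mid U_k)\ge\underline\kappa$, the logarithms differ by at most $\kappa e^{-2r/\kappa}$. Lemma 7 and (4) complete the proof. ∎

*Proof of (b).* The upper bound follows from (a) with $r=\lceil(\kappa/2)\log(2\kappa/\varepsilon)\rceil$. For the lower bound, we may assume $m\ge3$. Fix an integer $r\ge1$ and write $w_k=w_k(r)$.

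*Step 1: a large family of orderings.* Partition the sinks as follows. Among the unassigned sinks, choose a centre with the largest $w_k$. Form a group from all unassigned sinks within distance $2r$ of it, and repeat. Each group has diameter at most $4r$ and size at most $(d_0+1)^{2r}$.

Let $b_k$ be the size of the group containing $k$. The balls of radius $r$ around the centres are disjoint, so
$$\sum_{k\text{ sink}}\log(w_k/b_k)\le\sum_{k\text{ sink}}w_k/b_k\le\sum_{k\text{ centre}}w_k\le m .$$

Consider orderings that list the groups in a fixed sequence, with arbitrary order inside each group, and then list the non-sinks in a fixed order. Since $\log b!\ge b\log b-b$, the logarithm of the number of such orderings is at least $\sum_{k\text{ sink}}\log w_k-2m$.

*Step 2: separation.* Suppose two of these orderings, $\pi$ and $\pi'$, differ within a group. Let $k$ and $k'$ be their respective entries at the first position of disagreement in that group. Put $S=\mathrm{pre}_\pi(k)$. Then $S\cup\{k'\}\subseteq\mathrm{pre}_{\pi'}(k)$.

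The path from $k$ to $k'$ has at most $4r$ edges. It avoids $S$, because its interior contains no sinks. Since $\Theta$ is supported on a tree, changing the signs of some variables makes every entry of $K_V$ nonnegative. Entries on edges are then at least $\beta/\kappa$, and are less than one. By (12),
$$|\mathrm{cov}(X_k,X_{k'}\mid X_S)|\ge\underline\kappa\,(\beta/\kappa)^{4r}.$$
It follows that
$$\sigma_k(\pi)^2-\sigma_k(\pi')^2\ge v(k\mid S)-v(k\mid S\cup\{k'\})\ge\underline\kappa^2(\beta/\kappa)^{8r}/\bar\kappa .$$
All variances are at most $\bar\kappa$. Each group in which the orderings differ therefore contributes at least
$$\omega_r=(\beta/\kappa)^{16r}/(4\kappa^4)$$
to $\omega(\pi,\pi')$.

*Step 3: counting labels.* By (9) and the condition on $\varepsilon$, two orderings with the same label differ in at most $6\varepsilon m/\omega_r$ groups. Let $r$ be the largest integer such that $6\varepsilon(d_0+1)^{4r}\le\omega_r$. For small enough $\varepsilon_0$, we have $r\ge\max\{1,c\log(1/\varepsilon)\}$.

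Fix an ordering with a given label. There are at most $2^m$ choices for the groups in which another ordering with that label differs from it. Since $\log b!\le b^2$, there are at most $e^m$ ways to order those groups. Step 1 now gives
$$\log N(\varepsilon m)\ge\sum_{k\text{ sink}}\log w_k-4m .\tag{13}$$

*Step 4: from sinks to all nodes.* Order the children of every node. From each non-sink, move to its second child and then follow first children until reaching a sink. These paths are edge-disjoint and end at distinct sinks.

Along one edge, $\log w_k$ changes by at most $\log(d_0+1)$. Therefore
$$W(r)\le2\sum_{k\text{ sink}}\log w_k+m\log(d_0+1).$$
Together with (13), this gives $\log N(\varepsilon m)\ge W(r)/2-C_1m$ for a constant $C_1$.

Finally, at least $(m-1)/d_0$ nodes have a child, so $\mathcal I\ge m\log(1+\beta^2/\kappa)/(2d_0)$. After decreasing $\varepsilon_0$ if necessary, Theorem 2 gives $\log N(\varepsilon m)\ge c_1m$ for a constant $c_1>0$. Combining the last two lower bounds yields
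$$\log N(\varepsilon m)\ge\frac{c_1}{2(c_1+C_1)}\,W(r),$$
which proves the claim. ∎
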